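# Optimal Acceleration of Non-Reversible Anchored Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-reversible anchored Langevin dynamics (NALD) samples a possibly non-smooth and heavy-tailed target using a smooth reference potential, the anchor, and a skew-symmetric matrix $\alpha J$. Ali, Wang, Wang and Zhu showed that it is never slower than its reversible version. We determine how much faster it can be when $J$ is constant and the anchor is optimized. Among anchors uniformly close to a given one, the best relaxation time has order $1$ if $J$ is singular, $\alpha^{-1}$ in the plane, and $\alpha^{-2}$ otherwise. The planar obstruction is a lower bound of Hersch type for general non-reversible planar diffusions. If only the mean clock is fixed, we find the exact leading constant for every planar target, and for Gaussian and Student targets in every even dimension.

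## 1. Introduction

Suppose that we wish to sample
$$\pi(dx)=Z^{-1}e^{-U(x)}dx,\qquad x\in\mathbb R^d,\quad d\ge2,$$
where $U$ is only locally Lipschitz. Anchored Langevin dynamics [15] follows the gradient of a smooth *anchor* $U_0$ and corrects the resulting bias with the *clock* $a=e^{U-U_0}$. Ali, Wang, Wang and Zhu [2] add a circulation. With their canonical stream potential, NALD is
$$dX_t=-a(X_t)(I+\alpha J)\nabla U_0(X_t)\,dt+\sqrt{2a(X_t)}\,dW_t. \tag{1.1}$$
They prove that the convergence rate, the large deviation rate and the asymptotic variance are at least as good as for $\alpha=0$. In a Student example, the asymptotic variance of linear observables drops by the factor $1+\alpha^2$. To compare different anchors, they suggest the normalization $\int a\,d\pi=1$ [2, Remark 5.5].

For a fixed anchor, the worst-case gain stays bounded as $\alpha\to\infty$, because the circulation conserves $U_0$. This obstruction is familiar when $U_0=U$ [10]. For a Gaussian target with covariance $\Sigma$, no linear circulation gives a rate above $\operatorname{tr}(\Sigma^{-1})/d$ [19]. Large drifts of other forms are studied in [5, 14, 23], and cellular flows in [17]. The best reversible diffusion coefficient under a mean constraint is found in [8].

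In (1.1), however, the anchor also determines the circulation, and changing it leaves the target intact. We ask how much this freedom is worth, and obtain three answers.

1. Anchors within $\varepsilon$ of a given anchor give a gain of order $1+\varepsilon^2\alpha^2$, and no more, if $J$ is invertible and $d\ge4$. For fixed $\varepsilon$, the best gain has order $\alpha$ in the plane. It is bounded if $J$ is singular, and hence in every odd dimension (Theorem 2.1).
2. A planar diffusion with generator $\pi^{-1}\nabla\cdot(\sigma\nabla)$ needs time at least $c/\sup\sqrt{\det\sigma}$ to mix, where $c$ is universal and $\sigma$ need not be symmetric (Theorem 2.2).
3. Under $\int a\,d\pi=1$, the best relaxation time for every planar target with covariance $\Sigma$ is asymptotic to $\operatorname{tr}\Sigma/\alpha^2$. The order $\alpha^{-2}$ holds in all even dimensions when $J^2=-I$ (Theorem 2.3).

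For symmetric $\sigma$, the second result corresponds to Hersch's eigenvalue bound [16]. For non-reversible dynamics, the closest bound we know is the energy estimate of [6, Proposition 2.2] on the torus. With diffusivity $\kappa$ and stream function bounded by $H$, it gives a time of order $\kappa/(\kappa^2+H^2)$. For steady flows in the plane we obtain $1/(\kappa+H)$, which is the sharp order.

Several ingredients come from earlier work. The planar proof uses a change of variables and an adjoint equation of Alessandrini and Nesi [1, Section 3]. Their estimates depend on the ellipticity ratio, and our new step is an estimate that does not (Lemma 3.4). The constructions use periodic homogenization [21], Dykhne's checkerboard [11], disjoint tubes modelled on Mikado flows [9], and Fathi's Stein kernel [13].

Section 2 states the results. Section 3 proves the lower bounds, Section 4 constructs the matching anchors, and Section 5 concludes.

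## 2. Main Results

Throughout, $\alpha\ge0$ and $J$ is a constant skew-symmetric matrix of operator norm one. We write $\pi$ also for the density, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$.

### 2.1 Dynamics and relaxation time

An *anchor* is a function $U_0\in C^2(\mathbb R^d)$ with $e^{-U_0}$ integrable. Set
$$w=a\pi=Z^{-1}e^{-U_0},\qquad \bar a=\int w\,dx,\qquad B=I-\alpha J.$$
The generator of (1.1) is $\mathcal Lf=\pi^{-1}\nabla\cdot(wB\nabla f)$.

More generally, call a measurable matrix field $\sigma$ *admissible* if it is integrable on $\mathbb R^d$, is bounded and uniformly elliptic on each ball, and satisfies
$$(\sigma\xi\cdot\xi')^2\le(1+\alpha^2)(\sigma\xi\cdot\xi)(\sigma\xi'\cdot\xi'). \tag{2.1}$$
Let $\mathcal H_\sigma$ consist of the $f\in H^1_{\rm loc}\cap L^2(\pi)$ with $\int\sigma\nabla f\cdot\nabla f\,dx<\infty$. Truncation, cutoff and mollification show that $C_c^\infty$ is dense in $\mathcal H_\sigma$.

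Thus $\int\sigma\nabla f\cdot\nabla h\,dx$ is a sectorial Dirichlet form [20]. Its generator $\mathcal L_\sigma$ and semigroup $P_t$ satisfy
$$\|\mathcal L_\sigma P_tf\|\le C_\alpha t^{-1}\|f\|, \tag{2.2}$$
where $C_\alpha$ depends only on $\alpha$. For $\mu>0$, the function $u=(\mu-\mathcal L_\sigma)^{-1}g$ is the unique weak solution in $\mathcal H_\sigma$ of $\mu\pi u-\nabla\cdot(\sigma\nabla u)=\pi g$.

The field $wB$ is admissible, and we write $\mathcal H=\mathcal H_{wB}$. Since constants lie in $\mathcal H$ and have zero energy, (1.1) is non-explosive and preserves $\pi$.

Let $\|P_t\|$ be the operator norm on centered functions. We measure convergence by the *relaxation time*
$$\tau=\tau(U_0,\alpha)=\int_0^\infty\|P_t\|\,dt.$$
For $\alpha=0$ this is the inverse spectral gap. In general it is within a factor $e$ of $\inf\{t:\|P_t\|\le1/e\}$, the quantity studied in [12]. The asymptotic variance of any observable $g$ is at most $2\tau\operatorname{Var}_\pi g$. Any estimate $\|P_t\|\le Me^{-\lambda t}$ forces $\lambda\le(1+\log M)/\tau$.

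### 2.2 Anchors close to a given anchor

Fix an anchor $U_*$, write $w_*=Z^{-1}e^{-U_*}$, and set
$$T_\varepsilon(\alpha)=\inf\{\tau(U_0,\alpha):\|U_0-U_*\|_\infty\le\varepsilon\}.$$

**Theorem 2.1 (Three regimes).** *Suppose that $U_*(x)\to\infty$ as $|x|\to\infty$, and that the reversible dynamics with anchor $U_*$ has a spectral gap $\lambda_*>0$. There are $c,C>0$ such that the following hold for all $\alpha\ge0$ and $0\le\varepsilon\le1$.*

*(i) If $J$ is singular, then $c\le T_\varepsilon(\alpha)\le C$.*

*(ii) If $d=2$, then*
$$\frac{c}{1+\alpha}\le T_\varepsilon(\alpha)\le\frac{C}{1+\varepsilon\alpha}.$$

*(iii) If $J$ is invertible and $d\ge4$, then*
$$\frac{c}{1+\varepsilon^2\alpha^2}\le T_\varepsilon(\alpha)\le\frac{C}{1+\varepsilon^2\alpha^2}.$$

*The upper bounds are achieved by anchors with $U_*\le U_0\le U_*+\varepsilon$.*

These anchors never speed up the clock, so they give no gain without the circulation.

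### 2.3 Planar diffusions

**Theorem 2.2 (Planar lower bound).** *There is a universal $c_0>0$ with the following property. Let $\sigma\in C^2(\mathbb R^2;\mathbb R^{2\times2})$ have positive definite symmetric part, and let $\Lambda=\sup\sqrt{\det\sigma}<\infty$. Suppose that the diffusion with generator $\pi^{-1}\nabla\cdot(\sigma\nabla)$ is non-explosive and preserves $\pi$. Then there is a set $A$ with $\pi(A)\ge1/128$ such that, for $X_0\sim\pi(\cdot\,|A)$,*
$$\mathrm{TV}(\mathrm{Law}(X_t),\pi)\ge\frac34\qquad\text{for all }t\le c_0/\Lambda.$$
*Moreover, $\tau\ge3c_0/(16\Lambda)$.*

This also covers the planar NALD of [2] with a general stream potential $\psi$. In that case $\sigma=Z^{-1}(e^{-U_0}I-\alpha\psi J)$ and $\Lambda=Z^{-1}\sup(e^{-2U_0}+\alpha^2\psi^2)^{1/2}$.

### 2.4 Anchors with a given mean clock

Now suppose that $J^2=-I$, and set
$$T(\alpha)=\inf\{\tau(U_0,\alpha):\bar a=1\},\qquad N(S)=\|S+J^\top SJ\|_{\rm op}.$$
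For positive definite $S$ we have $N(S)\le\operatorname{tr}S$, with equality if $d=2$.

**Theorem 2.3 (Sharp constant).** *If $\pi$ has infinite variance, then $T(\alpha)=\infty$. If it has covariance $\Sigma$, then for $\alpha>2$,*
$$\frac{1-2/\alpha}{\alpha^2+\alpha+2}\,N(\Sigma)\le T(\alpha)\le\frac{\operatorname{tr}\Sigma}{1+\alpha^2}. \tag{2.3}$$
*The trace can be replaced by $N(\Sigma)$ if $\pi$ is Gaussian, or an affine image of the density proportional to $(1+|x|^2)^{-\beta-1}$ with $\beta\ge d$. For these targets, and for every planar target of finite variance,*
$$\lim_{\alpha\to\infty}\alpha^2T(\alpha)=N(\Sigma).$$

No convexity or spectral gap is assumed here.

## 3. Non-Asymptotic Lower Bounds

### 3.1 General dimension

For $f,h\in\mathcal H$, set
$$\mathcal E(f,h)=\int w\nabla f\cdot\nabla h\,dx,\qquad \mathcal C(f,h)=\int wJ\nabla f\cdot\nabla h\,dx.$$
Write $\mathcal E(f)=\mathcal E(f,f)$, and define
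$$D_\mu(f)=\sup_{u\in\mathcal H}\{2\mathcal C(f,u)-\mathcal E(u)-\mu\|u\|^2\}.$$
In proving lower bounds we may assume that $\tau<\infty$.

**Lemma 3.1.** *For $f\in\mathcal H$ and $\mu>0$,*
$$\operatorname{Var}_\pi f\le\tau\left(\mu\operatorname{Var}_\pi f+\mathcal E(f)+\alpha^2D_\mu(f)\right). \tag{3.1}$$
*In particular,*
$$\operatorname{Var}_\pi f\le\tau(1+\alpha^2)\mathcal E(f). \tag{3.2}$$

*Proof.* Center $f$, and give $\mathcal H$ the inner product $[u,v]=\mu\langle u,v\rangle+\mathcal E(u,v)$. Write $\mathcal C(f,\cdot)=[\hat f,\cdot]$. Then $[\hat f,\hat f]=D_\mu(f)$ and $[\hat f,f]=0$.

For $u=(\mu-\mathcal L)^{-1}f=\int_0^\infty e^{-\mu t}P_tf\,dt$, the weak equation gives
$$[u,u]=\langle f,u\rangle\le\tau\|f\|^2,\qquad \|f\|^2=[u,f+\alpha\hat f].$$
Cauchy–Schwarz yields (3.1). For (3.2), use $D_\mu(f)\le\mathcal E(f)$ and let $\mu\to0$. ∎

**Proposition 3.2.** *The lower bounds in Theorem 2.1(i), (iii) and in Theorem 2.3 hold.*

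*Proof.* For (i), take a unit vector $\xi\in\ker J$ and $f=\arctan(\xi\cdot x)$. Then $D_\mu(f)=0$ and $\mathcal E(f)\le e\int w_*$. Apply (3.1) and let $\mu\to0$.

For (iii), fix a nonzero, compactly supported $f=\Theta(U_*)$ with $\Theta$ smooth. The field $w_*J\nabla f$ is divergence-free, so
$$\mathcal C(f,u)=\int(w-w_*)J\nabla f\cdot\nabla u\,dx.$$
Since $|w-w_*|\le2\varepsilon w$, we have $D_\mu(f)\le4\varepsilon^2\mathcal E(f)$. Also $\mathcal E(f)\le e\int w_*|\nabla f|^2$. Again (3.1) gives the claim.

Now let $\bar a=1$ and $J^2=-I$. Applying (3.2) to truncated coordinate functions shows that $\tau<\infty$ requires finite variance.

Let $g_\xi$ be the centered version of $\xi\cdot x$. Choose a unit vector $\xi$ such that, with $\xi'=J^\top\xi$,
$$\|g_\xi\|^2+\|g_{\xi'}\|^2=N(\Sigma).$$
The two directions will compete for the same gain. Let $f\in\mathcal H$ attain
$$\theta=\min_f\{\mathcal E(f)+\mu\|f-g_\xi\|^2\}\le\mathcal E(g_\xi)=1.$$
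Test the Euler–Lagrange equation with $1$ and with $g_\xi$. This shows that $f$ is centered and that $\mu\langle g_\xi-f,g_\xi\rangle=\mathcal E(f,g_\xi)\le1$. Hence, by (3.2),
$$\|g_\xi\|^2-2/\mu\le\|f\|^2\le\tau(1+\alpha^2)\theta.$$

On the other hand, $\mathcal C(g_{\xi'},u)=\mathcal E(g_\xi,u)$. Completing the square gives $D_\mu(g_{\xi'})=1-\theta$, so (3.1) reads
$$\|g_{\xi'}\|^2\le\tau\left(\mu\|g_{\xi'}\|^2+1+\alpha^2(1-\theta)\right).$$
Add the two inequalities and take $\mu=\alpha/N(\Sigma)$. This gives the lower bound in (2.3). ∎

### 3.2 Planar case

We prove Theorem 2.2 through two lemmas. The first is the smooth periodic case of the change of variables in [1].

**Lemma 3.3.** *Let $\sigma$ be a periodic $C^2$ matrix field on $\mathbb R^2$ with positive definite symmetric part and $\det\sigma\le1$. There is a $C^2$ diffeomorphism $F$ of $\mathbb R^2$ such that*
$$\nabla\cdot\big(\sigma\nabla(f\circ F)\big)=\det DF\;(\mathcal Df)\circ F,\qquad
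\mathcal Df=\partial_1(\partial_1f+b\,\partial_2f)+\partial_2(q\,\partial_2f), \tag{3.3}$$
*where*
$$b,q\in C_b^2(\mathbb R^2),\qquad q\le1,\qquad \inf(4q-b^2)>0. \tag{3.4}$$

*Proof.* Solve $\nabla\cdot(\sigma\nabla u)=0$ with $u-x_1$ periodic. By the Hartman–Wintner theorem [24], the critical points of a nonconstant solution of such a planar equation are isolated, and the gradient has negative index at each of them. The indices of a vector field on the torus sum to zero. Hence $\nabla u$ never vanishes.

Define $v$ by $\nabla v=(\sigma\nabla u)^\perp$, where $\perp$ is counterclockwise rotation by a right angle, and put $F=(u,v)$. Then $\det DF=\sigma\nabla u\cdot\nabla u>0$. Since $DF$ is periodic, its inverse is bounded. By Hadamard's theorem, $F$ is a global diffeomorphism.

The transformed coefficient matrix is $\hat\sigma=(DF\,\sigma\,DF^\top/\det DF)\circ F^{-1}$. Its first column is $(1,0)^\top$ by the definition of $v$. In two dimensions this transformation preserves the determinant and the skew part. Therefore
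$$\hat\sigma=\begin{pmatrix}1&b\\0&q\end{pmatrix},\qquad b=(\sigma_{12}-\sigma_{21})\circ F^{-1},\qquad q=(\det\sigma)\circ F^{-1}.$$
Positivity and periodicity give (3.4). ∎

We use the following standard facts [18]. Let $\mathcal G$ be uniformly elliptic, with bounded Hölder coefficients and no zeroth-order term. For $s>0$ and $g\in C_b^\infty$, the equation $u-s\mathcal Gu=g$ has a unique solution in $C_b^2$, and $\inf g\le u\le\sup g$. If $g$ has compact support, then $u$ and its first two derivatives decay exponentially, by comparison with an exponential barrier and Schauder estimates.

**Lemma 3.4.** *Assume (3.4). Let $\Phi_0\in C_b^\infty(\mathbb R^2;[0,1])$ be nondecreasing in $y_2$, with $|\partial_1\Phi_0|,|\partial_2\Phi_0|\le2$. For $0<s\le1$, the function $\Phi=(1-s\mathcal D)^{-1}\Phi_0$ satisfies*
$$\|\Phi-\Phi_0\|_\infty\le Cs^{1/4},$$
*where $C$ is universal.*

*Proof.* We first show that $\Phi$ is nondecreasing in $y_2$. The operator $\mathcal M=\partial_{11}+b\,\partial_{12}+q\,\partial_{22}$ is uniformly elliptic. For $0\le g\in C_c^\infty$, let $\phi=(1-s\mathcal M)^{-1}g\ge0$.

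Multiply the equation for $\Phi$ by $\partial_2\phi$ and integrate by parts. Since $\int\partial_1\Phi\,\partial_{12}\phi=\int\partial_2\Phi\,\partial_{11}\phi$, we obtain
$$\int g\,\partial_2\Phi=\int(\phi-s\mathcal M\phi)\,\partial_2\Phi=\int\phi\,\partial_2\Phi_0\ge0.$$
Thus $\partial_2\Phi\ge0$. Because $0\le\Phi\le1$, it follows that
$$\int_{\mathbb R}|\partial_2\Phi(y_1,y_2)|\,dy_2\le1\qquad\text{for every }y_1. \tag{3.5}$$

Fix $z\in\mathbb R$ and put $\delta=s^{1/4}$. Take a smooth probability density $k$ supported in $[z,z+\delta]$, with $|k|\le C/\delta$ and $|k'|\le C/\delta^2$. Let $M(y_1)=\int\Phi(y_1,y_2)k(y_2)\,dy_2$, and define $M_0$ from $\Phi_0$ in the same way. Then
$$M-sM''=M_0+s\beta_1'-s\beta_2,\qquad
\beta_1=\int b\,\partial_2\Phi\,k\,dy_2,\quad \beta_2=\int q\,\partial_2\Phi\,k'\,dy_2.$$
By (3.4) and (3.5), $|\beta_1|\le C/\delta$ and $|\beta_2|\le C/\delta^2$.

With $G(y)=e^{-|y|/\sqrt s}/(2\sqrt s)$, the bounded solution of this equation is
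$$M=G*M_0+sG'*\beta_1-sG*\beta_2.$$
Since $\|G'\|_{L^1}=s^{-1/2}$ and $M_0$ is $2$-Lipschitz,
$$|M-M_0|\le2\sqrt s+C\sqrt s/\delta+Cs/\delta^2\le Cs^{1/4}.$$
Monotonicity now gives $\Phi(y_1,z)\le M(y_1)\le\Phi_0(y_1,z)+Cs^{1/4}$. A density supported in $[z-\delta,z]$ gives the opposite bound. ∎

The estimate has to be pointwise, because the image of $\pi$ under $F$ may concentrate on a set of very small area.

*Proof of Theorem 2.2.* **Step 1: a test function.** Take a smooth $\chi$ that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, is monotone on each half-line, and satisfies $|\chi'|\le2$. Then $f_0(y)=\chi(y_1)\chi(y_2)$ is a difference of two functions covered by Lemma 3.4.

Hence there is a universal $s>0$ such that, whenever (3.4) holds, $f=(1-s\mathcal D)^{-1}f_0$ satisfies
$$0\le f\le1,\qquad \|f-f_0\|_\infty\le\frac1{32},\qquad \int|\mathcal Df|\,dy\le\frac{32}s. \tag{3.6}$$
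The last bound follows from $s\mathcal Df=f-f_0$ and $\int f=\int f_0\le16$. Set $c_0=2^{-17}s$.

**Step 2: localization.** Let $\zeta$ be the exit time from $K=(-R,R)^2$. By non-explosion, we can choose $R$ with $\mathbb P_\pi(\zeta\le c_0/\Lambda)\le2^{-12}$. Compose $\sigma/\Lambda$ with a smooth periodic map that is the identity on $K$. Apply Lemma 3.3 to the resulting field, and let $\nu$ be the image of $\pi$ under $F$.

**Step 3: the initial set.** The function $\omega(r)=\sup_y\nu(y+[-r,r]^2)$ tends to $0$ as $r\to0$ and to $1$ as $r\to\infty$. Choose $r$ with $\omega(r/2)\le1/128<\omega(r)$, and then $y$ with $\nu(y+[-r,r]^2)>1/128$.

Replace $F$ by $(F-y)/r$. This preserves (3.3) and (3.4), with rescaled coefficients. Put
$$A=F^{-1}([-1,1]^2),\qquad A'=F^{-1}([-2,2]^2).$$
Then $\pi(A)\ge1/128$. Covering the larger square by sixteen unit squares gives $\pi(A')\le1/8$.

**Step 4: slow escape.** Let $g=f\circ F$, $X_0\sim\pi(\cdot\,|A)$ and $t\le c_0/\Lambda$. The path law is at most $128\,\mathbb P_\pi$, so $\mathbb P(\zeta\le t)\le1/32$. Dynkin's formula, (3.3) and (3.6) give
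$$|\mathbb Eg(X_{t\wedge\zeta})-\mathbb Eg(X_0)|\le128\,t\int_K|\nabla\cdot(\sigma\nabla g)|\,dx\le128\,t\Lambda\,\frac{32}s\le\frac1{32}.$$
Consequently,
$$\mathbb P(X_t\in A')\ge\mathbb Eg(X_t)-\frac1{32}\ge\mathbb Eg(X_0)-\frac3{32}\ge\frac78.$$
This proves the total variation bound. Finally,
$$\tfrac34\pi(A)\le\operatorname{Cov}_\pi(\mathbf 1_A,P_t\mathbf 1_{A'})\le\|P_t\|\sqrt{\pi(A)\pi(A')}\le4\pi(A)\|P_t\|.$$
Integrating over $t\le c_0/\Lambda$ gives the bound on $\tau$. ∎

## 4. Explicit Constructions and Examples

We multiply $w_*$ by a rapidly oscillating factor. The circulation then transports mass along the oscillations and increases the effective diffusivity.

### 4.1 Periodic cells

A *cell* is a bounded measurable function $m$ with $\inf m>0$ that is periodic under the lattice of some orthonormal basis. Integrals in this subsection are over the unit torus, and $\bar m=\int m$.

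For $\xi\in\mathbb R^d$, let $E_\xi$ be the unique periodic, square-integrable, curl-free field with mean $\xi$ such that $mBE_\xi$ is divergence-free. Define
$$B^m\xi=\int mBE_\xi,\qquad Q_m(\xi)=B^m\xi\cdot\xi=\int m|E_\xi|^2.$$
Since $B^m\xi\cdot\xi'=\int mBE_\xi\cdot E_{\xi'}$, the matrix $B^m$ satisfies (2.1). Cauchy–Schwarz also gives
$$(\inf m)|\xi|^2\le Q_m(\xi)\le(1+\alpha^2)\bar m|\xi|^2. \tag{4.1}$$

If $Y$ is a periodic divergence-free field and $\phi$ is a periodic function, then $\xi\cdot\int Y=\int E_\xi\cdot(Y+mB^\top\nabla\phi)$. Hence
$$\Big(\xi\cdot\int Y\Big)^2\le Q_m(\xi)\int\frac{|Y+mB^\top\nabla\phi|^2}{m}. \tag{4.2}$$

**Lemma 4.1.** *Let $0\le\varepsilon\le1$. There are smooth cells with the following properties, where $c>0$ depends only on $J$.*

*(a) If $d=2$: $e^{-\varepsilon}\le m\le1$ and $Q_m(\xi)\ge c(1+\varepsilon\alpha)|\xi|^2$.*

*(b) If $J$ is invertible and $d\ge4$: $e^{-\varepsilon}\le m\le1$ and $Q_m(\xi)\ge c(1+\varepsilon^2\alpha^2)|\xi|^2$.*

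*(c) If $J^2=-I$, $S$ is positive definite and $\eta>0$: $\bar m=N(S)$ and $Q_m(\xi)\ge(1-\eta)(1+\alpha^2)S\xi\cdot\xi$.*

*Proof.* (a) This is Dykhne's duality argument [11]. Identify the plane with $\mathbb C$ so that $J$ is multiplication by $i$. Let $m$ be the checkerboard with values $m_1=1$ and $m_2=e^{-\varepsilon}$.

Adding a constant skew matrix to $mB$ changes neither $E_\xi$ nor $Q_m$. Add $2i\alpha m_1m_2/(m_1+m_2)$, and call the result $z$. Its two values are
$$m_1(1-i\alpha\theta),\qquad m_2(1+i\alpha\theta),\qquad\text{where }\theta=\tanh(\varepsilon/2).$$
Their product is $r^2=e^{-\varepsilon}(1+\alpha^2\theta^2)$, so $r^2/z$ is a translate of $z$.

By quarter-turn symmetry, the effective matrix of $z$ is multiplication by a complex number $z_*$ with positive real part. The field $izE_1$ is curl-free with mean $iz_*$. Its product with $r^2/z$ is divergence-free with mean $ir^2$. Therefore $z_*^2=r^2$, and $Q_m(\xi)=r|\xi|^2$.

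Finally, let $m^k$ be mollifications of $m$, with fields $E^k_\xi$. Subtracting the cell equations gives
$$\|E^k_\xi-E_\xi\|_{L^2}\le e\sqrt{1+\alpha^2}\,\|(m^k-m)E_\xi\|_{L^2}\to0.$$
So a sufficiently fine mollification works.

(b) Choose orthonormal coordinates in which $J$ consists of $2\times2$ blocks. Let $k'$ be the index paired with $k$, so that $Je_k$ is parallel to $e_{k'}$. Take a nonzero smooth $\kappa$ with values in $[0,1]$ and support in $(-\frac1{2d},\frac1{2d})$. For $1\le k\le d$, extend periodically the functions
$$h_k(y)=\prod_{l\ne k'}\kappa(y_l-k/d),\qquad \phi_k(y)=(y_k-k/d)\,h_k(y).$$
Any two of the $h_k$ restrict a common coordinate to disjoint intervals, so their supports are disjoint. Put $m=1-\frac\varepsilon2\sum_kh_k$.

Since $\nabla h_k\cdot J\nabla\phi_k=h_k\nabla h_k\cdot Je_k=0$, the field $Y=-\alpha mJ\nabla\phi_k$ is divergence-free. Integration by parts gives $\int h_k\nabla\phi_k=\frac12(\int h_k^2)e_k$. Thus
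$$\int Y=\frac{\varepsilon\alpha}4\Big(\int h_k^2\Big)Je_k,\qquad Y+mB^\top\nabla\phi_k=m\nabla\phi_k.$$
By (4.2), $Q_m(\xi)\ge c\,\varepsilon^2\alpha^2(\xi\cdot Je_k)^2$. Sum over $k$ and combine with (4.1).

(c) By homogeneity, assume that $N(S)=1$. The matrix $\bar S=\frac12(I+S-J^\top SJ)$ satisfies $\bar S\succeq S$ and $\bar S+J^\top\bar SJ=I$. It therefore has an orthonormal eigenbasis made of pairs $(e_k,Je_k)$, $1\le k\le d/2$, with eigenvalues $(t_k,1-t_k)$ in $(0,1)$.

Choose one vector from each pair, independently and with these probabilities. Let $p_V$ be the probability that the chosen vectors span $V$, and let $\Pi_V$ be the orthogonal projection onto $V$. Then $JV=V^\perp$ and $\bar S=\sum_Vp_V\Pi_V$.

Let $\rho$ be a smooth positive probability density on the torus of dimension $d/2$. Write $\rho_V$ for $\rho$ evaluated at the coordinates normal to $V$. Set
$$m=\sum_Vp_V\rho_V,\qquad Y=\sum_Vp_V\rho_V\,\Pi_V\xi.$$
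Then $\bar m=1$, and $Y$ is divergence-free with mean $\bar S\xi$.

Put $v_V=\frac{\alpha}{1+\alpha^2}J\Pi_V\xi\in V^\perp$. Let $\kappa$ now be a cutoff equal to $1$ near the origin. For small $r>0$, let $\phi_V$ be the periodic extension of $\kappa(\Pi_{V^\perp}y/r)\,v_V\cdot y$, and set $\phi=\sum_V\phi_V$. By convexity,
$$\int\frac{|Y+mB^\top\nabla\phi|^2}{m}\le\sum_Vp_V\int\rho_V\,|\Pi_V\xi+B^\top\nabla\phi|^2. \tag{4.3}$$

First let $\rho$ concentrate at $0$, so that the term with index $V$ becomes an integral over the subtorus $V$. Then let $r\to0$. On this subtorus $\nabla\phi_V=v_V$, while every other $\nabla\phi_{V'}$ stays bounded and tends to zero almost everywhere.

Since $\Pi_V\xi+B^\top v_V=B^\top\Pi_V\xi/(1+\alpha^2)$, the right side of (4.3) tends to $\bar S\xi\cdot\xi/(1+\alpha^2)$. It is a quadratic form in $\xi$, so the convergence is uniform on the unit sphere. Now (4.2) gives the claim. ∎

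### 4.2 From cells to anchors

We use the periodic homogenization theorem in the following form [21]. Let $O$ be a bounded open set. If $u_n\rightharpoonup u$ in $H^1(O)$ and $\nabla\cdot(m(nx)B\nabla u_n)$ is bounded in $L^2(O)$, then
$$m(nx)B\nabla u_n\rightharpoonup B^m\nabla u\quad\text{in }L^2(O). \tag{4.4}$$
For heavy-tailed targets the resolvent need not be compact. We therefore insert the oscillations one cube at a time.

**Proposition 4.2.** *Let $U_*$ be any anchor, $(K_j)_{j\ge1}$ a locally finite tiling of $\mathbb R^d$ by cubes, and $m_j$ smooth cells. Suppose that $a_\infty=\sum_j\bar m_j\int_{K_j}w_*<\infty$ and that, for some $\lambda>0$,*
$$\lambda\operatorname{Var}_\pi f\le\sum_j\int_{K_j}w_*\,Q_{m_j}(\nabla f)\,dx,\qquad f\in C_c^\infty. \tag{4.5}$$
*For each $\eta\in(0,1)$ there is an anchor $U_0$ with $\bar a\le a_\infty+\eta$ and*
$$\|P_t\|\le(1+\eta)e^{-(1-\eta)\lambda t},\qquad t\ge0. \tag{4.6}$$
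*On $K_j$, the values of $e^{U_*-U_0}$ lie in the convex hull of $1$ and the range of $m_j$.*

*Proof.* Fix $\mu>0$, to be specified in Step 3, and write $R_\sigma=(\mu-\mathcal L_\sigma)^{-1}$.

**Step 1: one cube.** Suppose that an admissible $\sigma$ equals $w_*B^m$ on a cube $K$. Take $\chi_n\in C_c^\infty(K^\circ;[0,1])$, eventually equal to $1$ on each compact subset of $K^\circ$. Let $\sigma_n=\sigma$ outside $K$, and
$$\sigma_n=w_*\big[1+\chi_n\,(m(nx)-1)\big]B\quad\text{on }K. \tag{4.7}$$
We claim that $R_{\sigma_n}\to R_\sigma$ in operator norm. It suffices to show that $(R_{\sigma_n}-R_\sigma)g_n\to0$ whenever $g_n\rightharpoonup g$ in $L^2(\pi)$.

The functions $u_n=R_{\sigma_n}g_n$ are bounded in $\mathcal H_\sigma$. Let $u$ be a weak subsequential limit. Since $w_*$ is positive and $C^1$, the resolvent equation shows that $\nabla\cdot(m(nx)B\nabla u_n)$ is eventually bounded in $L^2(O)$ for each $O\Subset K^\circ$.

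By (4.4) and the $L^2(K)$ bound on the fluxes, $\sigma_n\nabla u_n\rightharpoonup\sigma\nabla u$ on $K$. The same holds locally outside $K$. Hence $u=R_\sigma g$.

By Rellich's theorem, $z_n=u_n-R_\sigma g_n$ therefore tends to zero in $L^2_{\rm loc}$. It is bounded in $\mathcal H_\sigma$ and solves the homogeneous equation outside $K$. Let $\vartheta\ge0$ be smooth, zero near $K$, and one outside a ball. Testing with $\vartheta z_n$ gives
$$\mu\int\vartheta z_n^2\,d\pi\le-\int z_n\,\sigma\nabla z_n\cdot\nabla\vartheta\,dx\to0.$$
This proves the claim. Also, the integral over $K$ of the scalar factor in (4.7) tends to $\bar m\int_Kw_*$.

**Step 2: all cubes.** Let $\sigma^0=w_*B^{m_j}$ on $K_j$. This field is admissible by (4.1). By (4.5), $R_{\sigma^0}$ has norm at most $1/(\mu+\lambda)$ on centered functions. Put
$$\lambda'=(1-\eta/2)\lambda,\qquad \delta=\frac1{\mu+\lambda'}-\frac1{\mu+\lambda}.$$
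Obtain $\sigma^j$ from $\sigma^{j-1}$ by applying Step 1 on $K_j$. Choose $n$ so large that the resolvent moves by at most $2^{-j}\delta$ and the scalar integral is within $2^{-j}\eta$ of its limit.

On each ball, $\sigma^j$ eventually equals a fixed field $wB$, where $w/w_*$ is smooth and positive. Thus $U_0=-\log(Zw)$ is an anchor with the required mean clock and range.

For $g\in L^2(\pi)$, the functions $R_{\sigma^j}g$ converge in $L^2(\pi)$, and their energies are at most $\|g\|^2/\mu$. Their limit therefore lies in $\mathcal H$ and solves the resolvent equation for $wB$. So $R_{wB}$ has norm at most $1/(\mu+\lambda')$ on centered functions.

**Step 3: the semigroup.** For centered $u$ in the domain of $\mathcal L$, squaring $\|(\mu-\mathcal L)u\|\ge(\mu+\lambda')\|u\|$ gives
$$2\lambda'\|u\|^2\le2\mathcal E(u)+\|\mathcal Lu\|^2/\mu.$$
Let $h(t)=\|P_tf\|^2$, where $f$ is centered and $\|f\|=1$. By (2.2), $h'\le-2\lambda'h+C_\alpha^2/(\mu t^2)$.

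Define $t_0$ by $e^{(1-\eta)\lambda t_0}=1+\eta$. For $\mu>t_0^{-2}$, integrating from $\mu^{-1/2}$ to $t_0$ gives
$$h(t_0)\le e^{-2\lambda'(t_0-\mu^{-1/2})}+C_\alpha^2\mu^{-1/2}.$$
Choose $\mu$, depending only on $\alpha,\lambda,\eta$, so that the right side is at most $e^{-2(1-\eta)\lambda t_0}$. The semigroup property then gives (4.6). ∎

*Proof of Theorem 2.1.* Proposition 3.2 gives the lower bounds in (i) and (iii). The lower bound in (ii) follows from Theorem 2.2, because $\sqrt{\det(wB)}\le e\sqrt{1+\alpha^2}\,\sup w_*$.

For the upper bound in (i), the energy identity gives $\tau(U_*,\alpha)\le1/\lambda_*$. For (ii) and (iii), use the cell of Lemma 4.1(a) or (b) on every unit cube. Then (4.5) holds with $\lambda=c(1+\varepsilon\alpha)\lambda_*$ or $\lambda=c(1+\varepsilon^2\alpha^2)\lambda_*$, respectively. Apply Proposition 4.2 with $\eta=1/2$. ∎

### 4.3 Anchors with a given mean clock

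The following matrix field is Fathi's Stein kernel [13], which is also the optimal metric of [8]. We check the regularity needed for our targets.

**Lemma 4.3.** *If $\pi$ has covariance $\Sigma$, there is a continuous positive definite field $S$ with $\int\operatorname{tr}S\,d\pi=\operatorname{tr}\Sigma$ and*
$$\operatorname{Var}_\pi f\le\int S\nabla f\cdot\nabla f\,d\pi,\qquad f\in C_c^\infty. \tag{4.8}$$

*Proof.* Center $\pi$. By [7], there is a convex $\varphi:\mathbb R^d\to(-\infty,\infty]$ whose gradient maps the probability density $e^{-\varphi}$ to $\pi$. Moreover, $e^{-\varphi}$ is continuous outside a set of zero $(d-1)$-dimensional measure.

Since $\pi$ has full support, the Legendre transform $\varphi^*$ is finite everywhere. Its gradient maps $\pi$ to $e^{-\varphi}$, which has convex support. Thus $\varphi^*$ is an Alexandrov solution of
$$\det\nabla^2\varphi^*=\pi\exp(x\cdot\nabla\varphi^*-\varphi^*).$$
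The right side is locally bounded above and away from zero.

By Caffarelli's localization theorem [4], the contact set of a supporting plane is then a point or has no extreme point. In the second case it contains a line. This would confine $\nabla\varphi^*$ to a hyperplane, which is impossible. So $\varphi^*$ is strictly convex.

Caffarelli's regularity theorems [4] state that a strictly convex solution with such a right side is $C^{1,\gamma}_{\rm loc}$, and is $C^2$ if the right side is locally Hölder. Applied in turn, they give $\varphi^*\in C^2$.

Set $S=(\nabla^2\varphi^*)^{-1}$, so that $S\circ\nabla\varphi=\nabla^2\varphi$. The Brascamp–Lieb inequality [3] bounds the variance of $g$ under $e^{-\varphi}$ by $\int(\nabla^2\varphi)^{-1}\nabla g\cdot\nabla g\,e^{-\varphi}$. Taking $g=f\circ\nabla\varphi$ gives (4.8).

Finally, on almost every coordinate line meeting its domain, $\varphi$ tends to infinity at both ends of that domain and $\int(\varphi')^2e^{-\varphi}<\infty$. Hence $\liminf|\varphi'|e^{-\varphi}=0$ at both ends. Integration by parts gives
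$$\int\operatorname{tr}S\,d\pi=\int\Delta\varphi\,e^{-\varphi}=\int|\nabla\varphi|^2e^{-\varphi}=\operatorname{tr}\Sigma.\qquad∎$$

*Proof of Theorem 2.3.* By Proposition 3.2, only the upper bounds remain. We show that every continuous positive definite $S$ satisfying (4.8) gives
$$T(\alpha)\le\frac1{1+\alpha^2}\int N(S)\,d\pi. \tag{4.9}$$
Assume that the integral is finite, and fix any anchor $U_*$ and $\eta\in(0,1)$. Subdividing each unit cube finely enough gives a tiling $(K_j)$ and constant matrices $S_j$ with
$$\pi S\preceq w_*S_j\preceq(1+\eta)\pi S\quad\text{on }K_j.$$
Let $m_j$ be the cell of Lemma 4.1(c) for $S_j$. Proposition 4.2 applies with $\lambda=(1-\eta)(1+\alpha^2)$ and $a_\infty\le(1+\eta)\int N(S)\,d\pi$.

Adding a constant to the resulting anchor rescales time and leaves $\bar a\tau$ unchanged. Normalize so that $\bar a=1$, and let $\eta\to0$. This proves (4.9). Lemma 4.3 and $N(S)\le\operatorname{tr}S$ now give (2.3).

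For a Gaussian target, (4.8) holds with $S=\Sigma$. For $\pi\propto(1+|x|^2)^{-\beta-1}$ with $\beta\ge d$, it holds with $S=(1+|x|^2)I/(2\beta)$ by [22], and this field has mean $I/(2\beta-d)=\Sigma$. In both cases $S$ is $\Sigma$ times a scalar function of mean one, and affine maps preserve this property. Hence $\int N(S)\,d\pi=N(\Sigma)$. ∎

### 4.4 A polynomial-tailed example

Take the example of [2, Section 6.2],
$$\pi\propto(1+|x|^2)^{-\beta-1},\qquad U_*=\beta\log(1+|x|^2),$$
with $\beta\ge d$ and $J^2=-I$. The circulation is a rigid rotation that commutes with the reversible semigroup. Thus $\tau(U_*,\alpha)=1/(2\beta)$ for every $\alpha$, although linear observables gain the factor $1+\alpha^2$.

The mean clock of $U_*$ is $2\beta/(2\beta-d)$, and $N(\Sigma)=2/(2\beta-d)$. By Theorem 2.3, the infimum of $\tau$ over anchors with the same mean clock is asymptotic to $1/(\beta\alpha^2)$. The best gain in relaxation time is therefore $(\tfrac12+o(1))\alpha^2$.

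## 5. Conclusion

We determined the best order of acceleration of canonical NALD with a constant skew matrix, both near a given anchor and, for $J^2=-I$, at a given mean clock. The planar lower bound also applies to arbitrary stream potentials.

The results concern continuous time. Our anchors oscillate rapidly and have large gradients, so we make no claim about the cost of discretizing them. The lower bounds constrain convergence estimates together with their prefactors, and do not bound the asymptotic exponent alone. We have not treated reflected dynamics or state-dependent $J$, and the sharp dependence on $\varepsilon$ in the plane remains open.
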